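\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bb}[1]{\mathbf{#1}}

\title{A short proof of the reduction of monolithic multigrid for linear
Runge--Kutta stage systems to single-stage multigrid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit Runge--Kutta step for a linear finite element problem with
time-independent coefficients leads to one linear system for all of the
stages. Kirby reduced the convergence of multigrid for this system to the
convergence of single-stage multigrid with complex time steps, provided
that the Butcher matrix is diagonalizable and the smoothers decouple in its
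eigenbasis. We give a short proof that uses no formula for the iteration
matrix. When the intermediate vectors of a cycle are kept as unknowns, its
eigenvalue problem is linear in the system, smoothing, and transfer
matrices, and the theorem amounts to factoring one block triangular
determinant. The argument needs only triangular structure. It therefore
applies to any Butcher matrix with additive or multiplicative stage-coupled
Schwarz smoothing, as long as the level and patch matrices are nonsingular.
\end{abstract}

\section{Introduction}

Fully implicit Runge--Kutta methods combine high order with strong
stability, which makes them natural partners for finite element
discretizations of stiff problems. Their cost lies in an algebraic system
that links every stage to every other. Butcher~\cite{butcher} observed that
a change of basis in the stage variables simplifies this system.
\emph{Monolithic} multigrid instead works on the coupled system as it
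stands, and the change of basis is used only in the analysis.

Van lent and Vandewalle~\cite{vanlent} introduced such methods with
smoothers that update all stages at a grid point together, and Boonen, Van
lent, and Vandewalle~\cite{boonen} developed algebraic versions. Their
analyses, like that of multigrid waveform relaxation by Lubich and
Ostermann~\cite{lubich}, relate the coupled iteration to a spatial
iteration with a complex parameter. Kirby~\cite{kirby} gave a general form
of this reduction. Suppose that the Butcher matrix is diagonalizable, that
grid transfers act on each stage separately, and that the smoothers are
block diagonal in the eigenbasis. Then the two-grid spectral radius is the
largest of the single-stage spectral radii~\cite[Theorem~3.7]{kirby}, and
multigrid converges whenever all of its single-stage counterparts
do~\cite[Theorem~4.2]{kirby}. This theory underlies the monolithic solvers
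of~\cite{extending,galerkin}.

The proof in~\cite{kirby} starts from formulas for the iteration matrices.
It carries a similarity transformation through the smoother, the
coarse-grid correction, and their product. A separate calculation treats
additive Schwarz, and multigrid is handled by induction on a recurrence for
its iteration matrix. One can shorten the calculations by noting that sums,
products, and inverses of block diagonal matrices are block diagonal. For
smoothers that depend rationally on the time step, one can instead use a
functional calculus and a spectral mapping theorem for matrix-valued
functions. In each case the iteration matrix is built first, and its
structure is then followed through the construction.

We avoid building it. Products and inverses appear in the iteration matrix
only because the intermediate vectors of the cycle have been eliminated. If
these vectors are retained, the statement that a cycle multiplies some
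error by $\mu$ is a homogeneous linear system whose coefficients are the
given matrices themselves. This system visibly has the same stage structure
as the Runge--Kutta equations, so Butcher's change of basis need only be
made once. The resulting proof, that of Theorem~\ref{thm:main}, is the same
for two-grid cycles, multigrid cycles, and Schwarz sweeps. It requires no
recurrence, induction over levels, or functional calculus. It also shows
that multiplicative Schwarz smoothers are monolithic, as anticipated in the
conclusions of~\cite{kirby}.

The reduction itself and the notion of monolithicity belong to the works
above. Our tools are also familiar. Adding unknowns to remove products and
inverses is the linearization device of systems theory~\cite{rosenbrock},
Griebel~\cite{griebel} studied multilevel methods through a different
enlarged system, and triangularizing a Kronecker factor is the idea of
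Bartels and Stewart~\cite{bartels}. Our contribution is the proof obtained
by applying these devices to the eigenvalue problem of the cycle. It covers
defective Butcher matrices at no cost, but we claim no priority for that
case, which is also accessible by functional calculus.

Section~\ref{sec:setting} fixes notation. Section~\ref{sec:twogrid}
contains the proof and its consequences for two-grid methods and smoothers,
and Section~\ref{sec:mg} treats multigrid. Some particular cases are listed
in Section~\ref{sec:apps}, and the limits of the result in
Section~\ref{sec:conc}.

\section{Problem setting}
\label{sec:setting}

A Galerkin discretization of a linear evolution equation with
time-independent coefficients has the form $M\dot u+Ku=F(t)$, with
$N\times N$ matrices $M$ and $K$. We assume neither symmetry nor
definiteness, and $M$ may be singular. For a Runge--Kutta method with step
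$\Delta t$ and $s\times s$ Butcher matrix $A$, the stage variables solve a
system with matrix
\begin{equation}
  \label{eq:B}
  \bb B=I\otimes M+\Delta t\,A\otimes K .
\end{equation}
The single-stage counterpart is $B_z=M+zK$, the backward Euler matrix with
step $z\in\mathbb C$. Bold letters denote stage-coupled objects. A spatial
prolongation $P$ or restriction $R$ always acts on coupled vectors as
$\bb P=I\otimes P$ or $\bb R=I\otimes R$. We work over $\mathbb C$ and
write $\sigma$ for the spectrum and $\rho$ for the spectral radius.

\section{Monolithic two-grid methods}
\label{sec:twogrid}

\subsection{Method formulation}

Each cycle of a stationary linear iteration for a nonsingular system $Cu=b$
multiplies the error by the \emph{iteration matrix} $T$. The iteration
converges from every initial guess if and only if $\rho(T)<1$. When $b=0$
the iterate is its own error, so $Te_0$ is the result of one cycle started
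from $e_0$ with $b=0$.

For the two-grid method with $\nu$ smoothing steps, nonsingular
preconditioner $W$, and nonsingular coarse matrix $C_H$, this cycle is
\begin{equation}
  \label{eq:twogrid}
  \begin{gathered}
    Wd_k=Ce_{k-1},\qquad e_k=e_{k-1}-d_k\qquad(1\le k\le\nu),\\
    r=Ce_\nu,\qquad C_Hy=Rr,\qquad e_{\nu+1}=e_\nu-Py .
  \end{gathered}
\end{equation}
Elimination would give $T=(I-PC_H^{-1}RC)(I-W^{-1}C)^\nu$. We leave the
equations as they are, and note only that each determines one new vector
from earlier ones.

\begin{definition}
  A \emph{scheme} is a list of equations
  \begin{equation}
    \label{eq:scheme}
    \sum_{\ell=0}^{k}Y_{k\ell}\,v_\ell=0\qquad(1\le k\le m)
  \end{equation}
  in vectors $v_0,\dots,v_m$, where each $Y_{kk}$ is square and nonsingular
  and $v_m$ has the same length as $v_0$. The input $v_0$ determines the
  other vectors linearly, and the \emph{matrix of the scheme} is defined by
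  $v_m=Tv_0$.
\end{definition}

Thus \eqref{eq:twogrid} is a scheme whose nonzero coefficients are, up to
sign, $I$, $W$, $C$, $C_H$, $R$, and $P$.

\subsection{Analysis}

Fix a nonsingular $X$ for which $U=X^{-1}AX$ is upper triangular. Such an
$X$ exists for every $A$, and the diagonal entries
$\lambda_1,\dots,\lambda_s$ of $U$ are the eigenvalues of $A$. The setting
of~\cite{kirby} is the case in which $U$ is diagonal.

\begin{definition}
  For an $sp\times sq$ matrix $\bb Y$, regard
  \[
    \widehat{\bb Y}=(X^{-1}\otimes I_p)\,\bb Y\,(X\otimes I_q)
  \]
  as an $s\times s$ array of $p\times q$ blocks. Following~\cite{kirby}, we
  call $\bb Y$ \emph{monolithic} if this array is diagonal. We call $\bb Y$
  \emph{weakly monolithic} if it is upper triangular. In both cases the
  diagonal blocks $Y^{(1)},\dots,Y^{(s)}$ are the \emph{characteristic
  stages} of $\bb Y$.
\end{definition}

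The basic example is
\begin{equation}
  \label{eq:pencil}
  \bb Y=I\otimes G_0+\Delta t\,A\otimes G_1,\qquad
  \widehat{\bb Y}=I\otimes G_0+\Delta t\,U\otimes G_1 .
\end{equation}
This matrix is weakly monolithic with $Y^{(j)}=G_0+\lambda_j\Delta t\,G_1$,
and it is monolithic if $U$ is diagonal or $G_1=0$. The example includes
$\bb B$, $\bb P$, $\bb R$, and the identity, whose characteristic stages
are $B_{\lambda_j\Delta t}$, $P$, $R$, and the identity.

A block triangular matrix with square diagonal blocks is singular if and
only if one of those blocks is singular. In particular, the characteristic
stages of a nonsingular weakly monolithic matrix are nonsingular, so the
matrices $T_j$ in the next theorem are well defined.

\begin{theorem}
  \label{thm:main}
  Let $\bb T$ be the matrix of a scheme with weakly monolithic coefficients
  $\bb Y_{k\ell}$, and let $T_j$ be the matrix of the scheme with
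  coefficients $Y^{(j)}_{k\ell}$. Then
  \begin{equation}
    \label{eq:main}
    \sigma(\bb T)=\bigcup_{j=1}^s\sigma(T_j),
    \qquad\text{and hence}\qquad
    \rho(\bb T)=\max_{1\le j\le s}\rho(T_j).
  \end{equation}
  If the coefficients are monolithic, then $\bb T$ is monolithic with
  characteristic stages $T_j$.
\end{theorem}

\begin{proof}
  A number $\mu$ is an eigenvalue of the matrix of a scheme exactly when
  the square system
  \begin{equation}
    \label{eq:closed}
    \sum_{\ell=0}^{k}Y_{k\ell}\,v_\ell=0\quad(1\le k\le m),
    \qquad v_m=\mu v_0
  \end{equation}
  has a nonzero solution, because $v_0=0$ forces every $v_k=0$.

  Write this system for the coupled scheme, substitute
  $\bb v_\ell=(X\otimes I)\widehat{\bb v}_\ell$, and multiply each equation
  by $X^{-1}\otimes I$. This replaces $\bb Y_{k\ell}$ by
  $\widehat{\bb Y}_{k\ell}$. In terms of the blocks
  $v_\ell^{(1)},\dots,v_\ell^{(s)}$ of $\widehat{\bb v}_\ell$, the $j$th
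  block rows of the equations read
  \begin{equation}
    \label{eq:split}
    \sum_{\ell=0}^{k}Y^{(j)}_{k\ell}\,v^{(j)}_\ell
    +\bigl[\text{terms in }v^{(i)}_\ell\text{ with }i>j\bigr]=0
    \quad(1\le k\le m),
    \qquad v^{(j)}_m=\mu v^{(j)}_0 .
  \end{equation}
  With unknowns and equations grouped by $j$, the system is block
  triangular, and its $j$th diagonal block is the system \eqref{eq:closed}
  for $T_j$. It is singular exactly when one of these blocks is, which
  proves \eqref{eq:main}.

  For monolithic coefficients the bracketed terms are absent. The first $m$
  equations in \eqref{eq:split} then give $v_m^{(j)}=T_jv_0^{(j)}$ for
  every input, that is, $\widehat{\bb T}=\diag(T_1,\dots,T_s)$.
\end{proof}

Taking \eqref{eq:twogrid} as the scheme and using \eqref{eq:pencil}, we
obtain the following result. It contains Proposition~3.6 and Theorem~3.7
of~\cite{kirby}.

\begin{corollary}
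  \label{cor:twogrid}
  Let $\bb B_h$ and $\bb B_H$ be nonsingular matrices of the form
  \eqref{eq:B} on a fine and a coarse grid, and let $\bb W$ be nonsingular
  and weakly monolithic. Then the coupled two-grid iteration matrix $\bb T$
  satisfies \eqref{eq:main}, where $T_j$ is the two-grid iteration matrix
  for $B_{h,\lambda_j\Delta t}$ with coarse matrix
  $B_{H,\lambda_j\Delta t}$ and preconditioner $W^{(j)}$. The coupled
  method therefore converges if and only if all $s$ single-stage methods
  do. If $U$ is diagonal and $\bb W$ is monolithic, then $\bb T$ is
  monolithic with characteristic stages $T_j$.
\end{corollary}

\subsection{A closer look at smoothers}

The stage-coupled Jacobi preconditioner
$I\otimes\diag(M)+\Delta t\,A\otimes\diag(K)$ has the form
\eqref{eq:pencil} and needs no further discussion.

A Schwarz method uses patches $\alpha=1,\dots,n$, with prolongations
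$P_\alpha$, restrictions $R_\alpha$, and nonsingular patch matrices
$C_\alpha=R_\alpha CP_\alpha$. For a fixed damping parameter $\omega$, it
maps a residual $r$ to a correction $d_n=Qr$ by setting $d_0=0$ and
\begin{equation}
  \label{eq:schwarz}
  r_\alpha=r-\theta\,Cd_{\alpha-1},\qquad
  C_\alpha y_\alpha=R_\alpha r_\alpha,\qquad
  d_\alpha=d_{\alpha-1}+\omega P_\alpha y_\alpha
  \qquad(1\le\alpha\le n).
\end{equation}
The choice $\theta=0$ gives the additive method
$Q=\omega\sum_\alpha P_\alpha C_\alpha^{-1}R_\alpha$, and $\theta=1$ gives
the multiplicative method. The matrix $Q$ plays the part of $W^{-1}$. The
stage-coupled sweep uses $\bb C$, $\bb P_\alpha$, $\bb R_\alpha$, and
$\bb C_\alpha=\bb R_\alpha\bb C\bb P_\alpha$. Since
\[
  \widehat{\bb C}_\alpha
  =(X^{-1}\otimes R_\alpha)\,\bb C\,(X\otimes P_\alpha)
  =(I\otimes R_\alpha)\,\widehat{\bb C}\,(I\otimes P_\alpha),
\]
the patch matrices are monolithic, or weakly so, whenever $\bb C$ is, with
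characteristic stages $R_\alpha C^{(j)}P_\alpha$. Theorem~\ref{thm:main}
applied to the scheme \eqref{eq:schwarz} now gives the next statement,
whose additive case is~\cite[Theorem~3.9]{kirby}.

\begin{corollary}
  \label{cor:schwarz}
  Let $\bb C$ be monolithic with nonsingular patch matrices. Then its
  additive or multiplicative Schwarz operator $\bb Q$ is monolithic, and
  $Q^{(j)}$ is the corresponding Schwarz operator for $C^{(j)}$. In
  particular, $\bb W=\bb Q^{-1}$ is monolithic when it exists.
\end{corollary}

To use a Schwarz smoother within a cycle, we simply write the equations
\eqref{eq:schwarz} in place of the solve with $W$. The result is again a
scheme, whether or not $Q$ is invertible.

\section{Monolithic multigrid}
\label{sec:mg}

Consider levels $0,\dots,L$ with matrices $C_i$, and for $i\ge1$
preconditioners $W_i$ and transfers $P_i$, $R_i$ between levels $i-1$
and~$i$. A cycle on level $i$ improves a guess $u$ for the system $C_iu=b$.
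On level $0$ it returns the solution of $C_0u'=b$. On level $i\ge1$ it
performs $\nu_1$ smoothing steps, one coarse-grid correction, and $\nu_2$
further smoothing steps. Each of these replaces $u$ by a vector $u'$:
\begin{align*}
  \text{smoothing:}\quad
    & r=b-C_iu,\quad W_id=r,\quad u'=u+d;\\
  \text{correction:}\quad
    & r=b-C_iu,\quad b'=R_ir,\quad y_0=0,\quad u'=u+P_iy_\gamma .
\end{align*}
Here $y_\gamma$ is obtained from $y_0$ by $\gamma$ cycles on level $i-1$
with right-hand side $b'$. The V-cycle has $\gamma=1$ and the W-cycle has
$\gamma=2$.

\begin{theorem}
  \label{thm:mg}
  Let $\bb C_0,\dots,\bb C_L$ be nonsingular and weakly monolithic. On each
  level $i\ge1$, let the smoother be given either by a nonsingular weakly
  monolithic $\bb W_i$, or by a Schwarz sweep \eqref{eq:schwarz} for
  $\bb C_i$ with nonsingular patch matrices. Let $\bb T$ be the iteration
  matrix of the coupled cycle. Let $T_j$ be that of the same cycle for the
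  matrices $C_i^{(j)}$, with smoothers given by $W_i^{(j)}$ or by the same
  sweep for $C_i^{(j)}$.

  Then \eqref{eq:main} holds, and the coupled method converges if and only
  if all $s$ single-stage methods do. If the $\bb C_i$ and $\bb W_i$ are
  monolithic, then $\bb T$ is monolithic with characteristic stages $T_j$.
\end{theorem}

\begin{proof}
  Run the coupled cycle on level $L$ with right-hand side zero, and list
  its equations in order of execution, giving each new vector its own name.
  This is a scheme with matrix $\bb T$. Each coefficient is a scalar
  multiple of an identity, transfer, level, preconditioning, or patch
  matrix. Replacing the coefficients by their $j$th characteristic stages
  gives the list for the $j$th single-stage cycle, so
  Theorem~\ref{thm:main} applies.
\end{proof}

The monolithic case gives Proposition~4.1 and Theorem~4.2 of~\cite{kirby}.

\section{Applications}
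\label{sec:apps}

Let $A$ be any Butcher matrix, take
$\bb C_i=I\otimes M_i+\Delta t\,A\otimes K_i$, and smooth with
stage-coupled Jacobi or Schwarz. Assume that the level matrices and the
Jacobi or patch matrices are nonsingular. If $T(z)$ denotes the iteration
matrix of the same cycle for the matrices $M_i+zK_i$, then
Theorem~\ref{thm:mg} and \eqref{eq:pencil} give
\[
  \rho(\bb T)=\max_{\lambda\in\sigma(A)}\rho\bigl(T(\lambda\Delta t)\bigr).
\]
This includes the vertex-patch and Vanka smoothers used in~\cite{kirby} for
the heat, eddy current, and Stokes equations. F-cycles and Chebyshev
smoothing with coefficients fixed in advance are also schemes, so the
formula holds for them too, with the same coefficients used in $T(z)$.

For a singly implicit method~\cite{burrage}, $A$ has just one eigenvalue
$\lambda$, which is real. Such a matrix is not diagonalizable unless it
equals $\lambda I$. Under the assumptions of the preceding paragraph, the
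coupled cycle then has exactly the spectrum of the backward Euler cycle
with the real step $\lambda\Delta t$.

\section{Conclusions}
\label{sec:conc}

Written with its intermediate vectors, the eigenvalue problem of a
multigrid cycle with weakly monolithic coefficients is one block triangular
system, whose diagonal blocks are the eigenvalue problems of the
single-stage cycles. This accounts for the two-grid, multigrid, and Schwarz
results of~\cite{kirby} together.

As in~\cite{kirby}, the conclusion is a reduction. Convergence of the
single-stage method at complex time steps must be established separately,
and \eqref{eq:main} describes asymptotic rates rather than norms. We have
not treated nonlinear problems, or methods such as GMRES whose coefficients
depend on the iterates.

\end{document}
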